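# ONE ROBUST ESTIMATOR FOR ALL CONTRASTS IN GENERAL REGRESSION MODELS: THE SHARP POWER OF THE DIMENSION UNDER SHRINKING CONTAMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In general no bounded influence estimator is best for all contrasts of a $p$-dimensional regression parameter. We determine, up to logarithmic factors and in the worst case over designs, how close to uniformly best an arbitrary estimator can be. A proportion $r/\sqrt N$ of the responses may be gross errors, $r$ is known, and $N\to\infty$ with $p$ fixed. For each contrast we divide the maximal asymptotic mean squared error by the minimax risk for that contrast alone.

For asymptotically linear estimators, the best ratio that can be guaranteed is of order $p$. In every smooth regression model with a robust $\sqrt N$-consistent starting value, we construct a nonlinear estimator whose ratio is at most $C\{1+(p\log p)^{1/2}/(1+r)\}$ for all contrasts, with $C$ absolute. It is built from conditionally unbiased scores and does not require the design distribution, but it is not computationally efficient. Conversely, there is a logistic regression design in which every estimator has ratio at least $c\{1+(p/\log p)^{1/2}/(1+r)\}$ for some contrast. The same holds in normal and Poisson regression with a further logarithmic loss. For $m$ prescribed contrasts a ratio of order $\log m$ is attainable, whereas asymptotically linear estimators can lose a factor of order $p$ on $2p$ fitted values.

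*Key Words and Phrases:* Bounded Influence, Conditional Unbiasedness, Generalized Linear Models, Gross Error Model, Local Asymptotic Minimax Risk, Strong Optimality.

## 1. INTRODUCTION

Let $(y_i,x_i)$, $i=1,\dots,N$, be independent copies of a Euclidean pair $(y,x)$, where $x$ has distribution $F$ and $y$ has conditional distribution $P_\theta(dy|x)$. The parameter ranges over an open subset of $\mathbb R^p$, $p\ge2$. Bounded influence theory estimates $\theta$ from an equation with a bounded score $\psi$. Künsch, Stefanski and Carroll (1989) argued that the score should be conditionally unbiased,

$$E_\theta[\psi(y,x,\theta)\mid x]=0. \tag{1.1}$$

They found an optimal score of this kind under a bound on the self-standardized sensitivity $s(\psi)$. This is the largest influence of an observation on a linear combination $\lambda^T\theta$, measured in asymptotic standard deviations. We call any such combination with $\lambda\neq0$ a *contrast*.

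Their paper records two limitations of the theory. One always has $s(\psi)^2\ge p$, and the optimality criterion is defined in terms of its own solution. What one would really like is a single estimator that is best for every contrast. Krasker and Welsch (1982) raised this possibility, and Ruppert (1985) showed by an example that their class need not contain such an estimator. This leaves open how much must be lost, and whether the loss is peculiar to M-estimators. We answer both questions, up to logarithmic factors and in the worst case over designs.

We use the gross error model in which the amount of contamination may depend on $x$; see Huber (1983), Bickel (1984), Künsch et al. (1989, Section 1) and Rieder (1994). Fix $r>0$. Let $U_N(\theta)$ consist of the distributions

$$Q(dy,dx)=\{(1-\epsilon(x))P_\theta(dy|x)+\epsilon(x)H(dy|x)\}F(dx),\qquad \int\epsilon\,dF\le r/\sqrt N, \tag{1.2}$$

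with $H$ arbitrary. The risk at $\theta_0$ of a sequence $T=(T_N)$ of estimators of $\lambda^T\theta$ is

$$R(T,\lambda)=\sup_M\ \limsup_{N\to\infty}\ \sup_{|\theta-\theta_0|\le M/\sqrt N}\ \sup_{Q\in U_N(\theta)}E_Q\min\{M,\,N(T_N-\lambda^T\theta)^2\}. \tag{1.3}$$

Let $R^*(\lambda)$ be its infimum over all $T$. For a vector estimator we write $R(\hat\theta,\lambda)$ for the risk of $\lambda^T\hat\theta_N$, and we call

$$\Pi(\hat\theta)=\sup_{\lambda\ne0}R(\hat\theta,\lambda)/R^*(\lambda)$$

the *price* of $\hat\theta$. A uniformly best estimator would have price one. This criterion involves no choice of norm or standardizing matrix.

Throughout we assume that $P_\theta(dy|x)$ has a density $h_\theta$ with respect to a measure $\mu$. We assume that $\theta\mapsto h_\theta^{1/2}$ is continuously differentiable in $L^2(\mu\times F)$, with derivative $\frac12\ell_\theta h_\theta^{1/2}$, and that the information matrix is nonsingular. The likelihood score $\ell_\theta$ then satisfies (1.1). The letters $c,C$ denote positive constants. They are absolute, except that in Section 5 they may depend on the response family.

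In Section 2 we find $R^*(\lambda)$ up to a constant factor. In Section 3 we show that an asymptotically linear estimator can always achieve a price of order $p$. In Section 4, given a robust $\sqrt N$-consistent starting value, we construct a nonlinear estimator with

$$\Pi(\hat\theta)\le C\Big\{1+\frac{(p\log p)^{1/2}}{1+r}\Big\}. \tag{1.4}$$

In Section 5 we give a logistic regression design in which every asymptotically linear estimator has price at least $cp$, and every estimator has

$$\Pi(\hat\theta)\ge c\Big\{1+\frac{(p/\log p)^{1/2}}{1+r}\Big\}. \tag{1.5}$$

Thus, for fixed $r$ and on the scale of standard errors, the factor $p^{1/2}$ of the classical theory is due to linearity. The unavoidable factor is $p^{1/4}$, up to logarithms.

The closest earlier work is that of He and Simpson (1993). They showed that locally linear estimators are not bias minimax in high dimensions, while a minimum distance estimator is within a dimension-free factor; see also Donoho and Liu (1988). That theory ignores variance and corresponds to $r\to\infty$.

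Chen, Gao and Ren (2018) and Gao (2020) include sampling error but measure it by a norm, as do Diakonikolas et al. (2026) for contaminated responses. In our scaling, the usual bound on the squared norm in Gaussian models is of order $p+r^2$. For a single contrast this gives the ratio $1+p/(1+r)^2$, of which (1.4) is essentially the square root. Asking one estimator to serve many functionals is the plug-in problem of Bickel and Ritov (2003). Lugosi and Mendelson (2020) study direction-dependent accuracy for heavy-tailed means.

## 2. A SINGLE CONTRAST

This section identifies the benchmark. That linear procedures are nearly minimax for one functional is a familiar principle (Donoho, 1994; Rieder, 1994). We prove the version we need, because the decomposition behind it is used again later.

Fix $\theta_0$, put $\ell=\ell_{\theta_0}$, and take expectations under $\theta_0$. Let $\mathcal S$ be the space of bounded functions $\phi(y,x)$ with $E[\phi|x]=0$. We always use versions bounded everywhere by the essential supremum $\|\phi\|_\infty$. Define

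$$\|\phi\|_r^2=(1+r^2)E|\phi|^2+r^2\|\phi\|_\infty^2,\qquad \rho(\lambda)=\min\{\|\phi\|_r:\ \phi\in\mathcal S,\ E[\phi\ell]=\lambda\}. \tag{2.1}$$

The same notation applies to vector functions, with $|\cdot|$ the Euclidean length. Truncating and recentering $\ell$ shows that the constraint can be met for every $\lambda$. By weak compactness in $L^2$ the minimum is attained, say at $\phi_\lambda$. Clearly $\rho$ is a norm.

**LEMMA 2.1:** Suppose that $\lambda^Tt\le\rho(\lambda)$ for all $\lambda$. Then $t^T\ell=g+w$, where $E[g|x]=E[w|x]=0$, $Eg^2\le1$ and $E|w|\le3r$.

**PROOF:** The sums $g+w$ of this kind form a convex set with nonempty interior in the space of conditionally centered integrable functions. If $t^T\ell$ is outside this set, it can be separated from it by a nonzero functional, which is represented by some $\phi\in\mathcal S$. Conditional centering at most doubles the $L^1$ norm, so

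$$t^TE[\phi\ell]\ge(E\phi^2)^{1/2}+\tfrac32r\|\phi\|_\infty>\|\phi\|_r\ge\rho(E[\phi\ell]).$$

The strict inequality uses $\|\phi\|_r^2\le E\phi^2+2r^2\|\phi\|^2_\infty$. This contradicts the hypothesis. □

**THEOREM 2.1:** For all $\lambda$, $\ \rho(\lambda)^2/64\le R^*(\lambda)\le4\rho(\lambda)^2$.

**PROOF:** Let $\phi\in\mathcal S$ with $E[\phi\ell]=\lambda$. After scaling by $\sqrt N$, the estimator $\lambda^T\theta_0+N^{-1}\sum\phi(y_i,x_i)$ has limiting variance $E\phi^2$ and bias at most $2r\|\phi\|_\infty+o(1)$. Its risk is therefore at most $4\|\phi\|_r^2$, which gives the upper bound.

For the lower bound, choose $t$ as in Lemma 2.1 with $\lambda^Tt=\rho(\lambda)$. Since $w\in L^2$, we may truncate and recenter it so that $w$ is bounded, $Eg^2\le4$ and $E|w|\le4r$. Put $\delta=1/(2\sqrt N)$ and $\theta_1=\theta_0+\delta t$. As $E[w_+|x]=E[w_-|x]$, the functions

$$\frac{h_{\theta_0}+\delta w_+h_{\theta_0}}{1+\delta E[w_+|x]},\qquad \frac{h_{\theta_1}+\delta w_-h_{\theta_0}}{1+\delta E[w_+|x]}$$

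are conditional densities. They define $Q_0\in U_N(\theta_0)$ and $Q_1\in U_N(\theta_1)$, because $\delta Ew_+\le r/\sqrt N$.

The first numerator equals $(1+\delta w)h_{\theta_0}+\delta w_-h_{\theta_0}$. Dropping the common term and the denominator can only increase the Hellinger distance. Hence

$$\int(dQ_0^{1/2}-dQ_1^{1/2})^2\le\iint\big[h_{\theta_1}^{1/2}-\{(1+\delta w)h_{\theta_0}\}^{1/2}\big]^2d\mu\,dF=\tfrac14\delta^2Eg^2+o(N^{-1}).$$

The $N$-fold products are thus at total variation distance at most $\frac12+o(1)$. Under one of them, any estimator errs by at least $\rho(\lambda)/(4\sqrt N)$ with probability at least $\frac14-o(1)$. □

## 3. ASYMPTOTICALLY LINEAR ESTIMATORS

An estimator is asymptotically linear at $\theta_0$ if, under $\theta_0$,

$$\sqrt N(\hat\theta_N-\theta_0)=N^{-1/2}\sum\chi(y_i,x_i)+o_P(1)$$

for a centered, square integrable $\chi$. The usual M-estimators are of this form. The map $\lambda\mapsto\phi_\lambda$ is in general not linear, so the optimal scores of Section 2 cannot be assembled into one $\chi$.

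We obtain a compromise by maximizing a determinant, following the method of Lewis (1978) for subspaces of $L^q$. Like the optimal score of Künsch et al. (1989), the solution selects its own metric. Here that metric can be compared with the benchmark.

**THEOREM 3.1:** After a linear change of parameter, there is $\psi\in\mathcal S^p$ with $E[\psi\ell^T]=I$ and $\|\psi\|_r^2\le p$ such that, for all $\lambda$,

$$(1+r^2)E(\lambda^T\psi)^2\le|\lambda|^2,\qquad |\lambda|\le\rho(\lambda)\le p^{1/2}|\lambda|. \tag{3.1}$$

Consequently, at each $\theta_0$ some asymptotically linear estimator has price at most $256p$.

**PROOF:** Let $\psi$ maximize $|\det E[\chi\ell^T]|$ over $\chi\in\mathcal S^p$ with $\|\chi\|_r^2\le p$. The maximum is positive, and it is attained by weak compactness. Change the parameter so that $E[\psi\ell^T]=I$. By homogeneity,

$$|\det E[\chi\ell^T]|^{2/p}\le\|\chi\|_r^2/p\qquad\text{for all }\chi\in\mathcal S^p. \tag{3.2}$$

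First take $\chi=(I-\epsilon\lambda\lambda^T)\psi$ with $|\lambda|=1$. Then $|\chi|^2=|\psi|^2-(2\epsilon-\epsilon^2)(\lambda^T\psi)^2$, so (3.2) gives

$$(1-\epsilon)^{2/p}\le1-(2\epsilon-\epsilon^2)(1+r^2)E(\lambda^T\psi)^2/p.$$

Letting $\epsilon\downarrow0$ proves the first inequality of (3.1).

Next take $\chi=(I+\epsilon^2\lambda\lambda^T)^{-1/2}(\psi+\epsilon^2\lambda\phi_\lambda)$. The matrix $(I+\epsilon^2\lambda\lambda^T)^{-1/2}[\,I,\ \epsilon\lambda\,]$ has orthonormal rows, so $|\chi|^2\le|\psi|^2+\epsilon^2\phi_\lambda^2$. Also $E[\chi\ell^T]=(I+\epsilon^2\lambda\lambda^T)^{1/2}$. Now (3.2) gives

$$(1+\epsilon^2|\lambda|^2)^{1/p}\le1+\epsilon^2\rho(\lambda)^2/p,$$

and hence $|\lambda|\le\rho(\lambda)$. Finally, $\rho(\lambda)\le\|\lambda^T\psi\|_r\le p^{1/2}|\lambda|$.

The estimator $\theta_0+N^{-1}\sum\psi(y_i,x_i)$ has risk at most $4\|\lambda^T\psi\|_r^2\le4p\rho(\lambda)^2$. The last assertion follows from Theorem 2.1. □

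## 4. A NONLINEAR ESTIMATOR FOR GENERAL REGRESSION MODELS

One could estimate many contrasts separately, each with its own $\phi_\lambda$, and fit one vector to the results in the maximum norm. The bias would be small, but the fit would inherit the largest of exponentially many sampling errors.

Instead we choose scores whose sampling errors are nearly those of the linear family $\lambda^T\psi$. Errors that are linear in $\lambda$ merely translate the fitted vector, so they do not enter the maximum. The cost is a larger bound on the scores. The two effects balance at

$$b^2=1+\frac{(p\log p)^{1/2}}{1+r}.$$

We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986; Ledoux and Talagrand, 1991, Section 3.3). It states that if $\|\cdot\|$ is a seminorm on $\mathbb R^p$ and $Z$ is standard normal in $\mathbb R^p$, then the Euclidean unit ball can be covered by at most $2\exp\{C(E\|Z\|/\epsilon)^2\}$ balls of $\|\cdot\|$-radius $\epsilon$. Its combination with a Lewis change of density comes from Bourgain, Lindenstrauss and Milman (1989).

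Let $G$ be the centered Gaussian process on $\mathcal S$ with covariance $E[ff']$.

**LEMMA 4.1:** There are $f_1,\dots,f_J\in\mathcal S$, $J\le5^p$, such that the vectors $\lambda_j=E[f_j\ell]$ have $\rho(\lambda_j)=1$ and

$$|\lambda^Tt|\le2\rho(\lambda)\max_j|\lambda_j^Tt|\quad\text{for all }\lambda,t, \tag{4.1}$$

$$\max_j\ r\|f_j\|_\infty\le Cb,\qquad E\max_jG(f_j-\lambda_j^T\psi)^2\le Cb^2. \tag{4.2}$$

**PROOF:** Use the coordinates of Theorem 3.1. Let $\lambda_1,\dots,\lambda_J$ be a $\frac12$-net of the unit sphere of $\rho$, with $J\le5^p$. This gives (4.1), and $|\lambda_j|\le1$.

*Grouping the contrasts.* By (3.1), Lemma 2.1 applies to each coordinate vector. Write the resulting decompositions as $\ell_k=g_k+w_k$, $k=1,\dots,p$. The measure

$$\gamma(A)=\frac1{4p}E\Big[1_A\Big\{(1+r^2)|\psi|^2+r^{-1}\sum_k|w_k|\Big\}\Big]$$

has total mass at most one. Put $q=4\log p$, and let $\|\lambda\|$ be the norm of $r\lambda^T\psi$ in $L^q(\gamma)$. Since $r|\psi|\le p^{1/2}$, we have $E\|Z\|\le(qp)^{1/2}$.

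We can therefore divide the $\lambda_j$ into at most $2\exp(Cp\log p/b^2)$ groups, each of $\|\cdot\|$-diameter at most $b/e$. Choose one member of each group, and let $\bar\lambda_j$ be the member chosen from the group of $\lambda_j$.

*Truncating within a group.* Fix $j$ and put $u=(\lambda_j-\bar\lambda_j)^T\psi$. Let $\bar u$ be $u$ truncated at $\pm b/r$, and let $v=u-\bar u$. By Markov's inequality, the set $A=\{r|u|>b\}$ has $\gamma(A)\le e^{-q}=p^{-4}$. Since $|v|\le2|\psi|1_A$,

$$(1+r^2)Ev^2\le16p^{-3},\qquad E|vw_k|\le\frac{2p^{1/2}}r\,4pr\,\gamma(A)\le8p^{-5/2}.$$

Each coordinate of $\eta=E[v\ell]$ is thus at most $12p^{-3/2}$ in absolute value. By (3.1), $\rho(\eta)\le12p^{-1/2}$. Define

$$f_j=\phi_{\bar\lambda_j}+\bar u-E[\bar u|x]+\phi_\eta .$$

Then $E[f_j\ell]=\bar\lambda_j+(\lambda_j-\bar\lambda_j-\eta)+\eta=\lambda_j$, and $r\|f_j\|_\infty\le13+2b$.

*The sampling error.* Since $E[u|x]=0$,

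$$f_j-\lambda_j^T\psi=(\phi_{\bar\lambda_j}-\bar\lambda_j^T\psi)+(\phi_\eta-v+E[v|x]).$$

The first bracket depends only on the group and has variance at most $4/(1+r^2)$. The second has variance at most $256/p$. For $k$ centered normal variables, the expected largest square is at most $C\log(2k)$ times the largest variance. Hence the expectation in (4.2) is at most

$$C\,\frac{1+p\log p/b^2}{1+r^2}+C\le Cb^2.\qquad\Box$$

We now define the estimator. Compute a starting value $\tilde\theta$ from the first $N-n$ observations, where $n=\lfloor N/2\rfloor$. We may round it to rational coordinates. Apply Lemma 4.1 with $\tilde\theta$ in place of $\theta_0$, and with the empirical distribution of the last $n$ regressors in place of $F$. Put $\hat\theta_N=\tilde\theta+\hat\Delta$, where $\hat\Delta$ is the shortest minimizer of

$$\max_j\Big|\,n^{-1}\sum_{i>N-n}f_j(y_i,x_i)-\lambda_j^T\Delta\Big|. \tag{4.3}$$

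If the information matrix of the empirical design is singular, put $\hat\Delta=0$. Conditional unbiasedness is what allows the scores to depend on the observed design in this way.

The scores can be selected measurably. At each of the finitely many design points, approximate them by centered simple functions from a fixed countable family, and recompute the $\lambda_j$. The bounds used below survive with their constants doubled. Take the first system in an enumeration that satisfies them.

**THEOREM 4.1:** Suppose that, for every $\theta_0$ and $M$, $\sqrt N(\tilde\theta-\theta)$ is bounded in probability uniformly over the $\theta$ and $Q$ in (1.3).

i) The estimator (4.3) satisfies (1.4) at every $\theta_0$.

ii) For any $m\ge2$ prescribed contrasts there is an estimator of the same form such that, at every $\theta_0$ and for each of these contrasts,

$$R(\hat\theta,\lambda)\le C\Big\{1+\frac{\log m}{(1+r)^2}\Big\}R^*(\lambda).$$

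**PROOF:** Fix $\theta_0$, $M$, $\lambda$ and sequences $\theta_N$, $Q_N$ as in (1.3). The loss is bounded, and $\tilde\theta$ is independent of the last $n$ observations. We may therefore treat $\tilde\theta$ as a nonrandom sequence for which $\tau=\sqrt N(\theta_N-\tilde\theta)$ is bounded. Let $E_N$ and $\rho_N$ refer to $\tilde\theta$ and the empirical design, as do $\psi$, $f_j$ and $G$ from now on. Sums run over $i>N-n$.

We first show that

$$\rho_N(\lambda)\le2\rho(\lambda)+o_P(1). \tag{4.4}$$

The map $\theta\mapsto h_\theta$ is continuously differentiable in $L^1(\mu\times F)$. Let $\phi'=\phi_\lambda-E_{\tilde\theta}[\phi_\lambda|x]$, where $\phi_\lambda$ is optimal for $(\theta_0,F)$. By the law of large numbers,

$$\|\phi'\|_\infty\le2\|\phi_\lambda\|_\infty,\qquad E_N\phi'^2\le E\phi_\lambda^2+o_P(1),\qquad E_N[\phi'\ell_{\tilde\theta}]=\lambda+o_P(1).$$

Apply this first to a basis. It shows that, with probability tending to one, the empirical information is nonsingular and $\rho_N$ is bounded by a fixed multiple of the Euclidean norm. Then (4.4) follows.

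Next, couple the responses with uncontaminated responses $y_i^\circ$ from $P_{\theta_N}(\cdot|x_i)$. The proportion of indices at which they differ is at most $(r+o_P(1))/\sqrt N$. Put

$$G_N(f)=\frac{\sqrt N}n\sum\{f(y_i^\circ,x_i)-E_{\theta_N}[f|x_i]\}.$$

By $L^1$ differentiability and Markov's inequality,

$$\frac{\sqrt N}n\sum\int\big|h_{\theta_N}-h_{\tilde\theta}-(\theta_N-\tilde\theta)^T\ell_{\tilde\theta}h_{\tilde\theta}\big|(y|x_i)\,\mu(dy)=o_P(1).$$

The $f_j$ are conditionally unbiased at $\tilde\theta$ and bounded by $Cb/r$. Hence, uniformly in $j$,

$$\frac{\sqrt N}n\sum f_j(y_i,x_i)=\lambda_j^T\tau+G_N(f_j)+\beta_j,\qquad|\beta_j|\le Cb+o_P(1).$$

Let $\tau^\circ=\tau+G_N(\psi)$ and $W_N=\max_j|G_N(f_j-\lambda_j^T\psi)|$. At $\Delta=\tau^\circ/\sqrt N$, the criterion (4.3) multiplied by $\sqrt N$ is at most $W_N+Cb+o_P(1)$. The same is then true at $\hat\Delta$, so

$$\max_j|\lambda_j^T(\sqrt N\hat\Delta-\tau^\circ)|\le2W_N+Cb+o_P(1).$$

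By (4.1),

$$\sqrt N|\lambda^T(\hat\theta_N-\theta_N)|\le|G_N(\lambda^T\psi)|+C\rho_N(\lambda)(W_N+b)+o_P(1). \tag{4.5}$$

Given the design, the right side involves at most $5^p+1$ normalized sums of independent variables. With probability tending to one, the summands are bounded uniformly in $N$, because $r|\lambda'^T\psi|\le p^{1/2}\rho_N(\lambda')$ for every $\lambda'$. Their covariance matrix differs by $o_P(1)$ from that under $\sqrt2\,G$. By the central limit theorem we may replace $G_N$ by $\sqrt2\,G$ when bounding the truncated loss. Now (3.1), (4.2), (4.4) and (4.5) give $R(\hat\theta,\lambda)\le Cb^2\rho(\lambda)^2$. Part i) follows from Theorem 2.1.

For ii), let the $\lambda_j$ be the prescribed contrasts scaled to $\rho_N(\lambda_j)=1$, and let $f_j$ be their optimal scores at $\tilde\theta$ and the empirical design. Then $r\|f_j\|_\infty\le1$ and $E\max_jG(f_j)^2\le C\log m/(1+r^2)$. Repeat the argument with $\psi$ replaced by $0$ and $b$ by $1$. Inequality (4.1) is not needed. □

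**REMARKS:**

i) Starting values are easy to find in logistic, normal and Poisson regression. One may solve the Mallows-type equation

$$\sum(1+|x_i|)^{-1}x_i\{\arctan y_i-E_\theta[\arctan y\,|x_i]\}=0.$$

Its score is bounded and monotone in $\theta$, and its mean has a nonsingular derivative, so the usual convexity argument gives the required rate. The resulting $\hat\theta_N$ uses neither $\theta_0$ nor $F$.

ii) The constant in (1.4) does not involve the tails or the condition number of the design. In logistic regression it does not deteriorate as the model approaches perfect discrimination. These features affect $R^*$ and the sample size at which the limit is reached.

## 5. LOWER BOUNDS IN GENERALIZED LINEAR MODELS

Consider the canonical model $h_\theta(y|x)=\exp\{yx^T\theta-\Gamma(x^T\theta)\}$, where $\Gamma$ is finite near zero and $\sigma^2=\Gamma''(0)>0$. Put $\kappa=1$ if $y$ is bounded, as in logistic regression, and $\kappa=\log p$ otherwise.

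**THEOREM 5.1:** For each such family, each $p\ge2$ and each $r>0$, there is a design with at most $2p+1$ points for which the following hold at $\theta_0=0$.

i) Every asymptotically linear estimator has $R(\hat\theta,x)\ge cp\,R^*(x)$ for some nonzero design point $x$.

ii) Every estimator has

$$\Pi(\hat\theta)\ge c\Big\{1+\frac{(p/\log p)^{1/2}}{\kappa(1+r)}\Big\}.$$

iii) For every $m\ge2$ there is a set of at most $m$ contrasts on which every estimator has largest risk ratio at least

$$c\min\Big\{\frac{\log m}{(1+r)^2\log^2p},\ \frac{(p/\log p)^{1/2}}{\kappa(1+r)}\Big\}.$$

A nonlinear estimator can correct for a large disturbance at one design point. The proof therefore uses many small ones. Their effect is nearly linear unless the estimator has a very large variance. The following lemma makes this usable. Its duality with polynomial approximation is in the spirit of Lepski, Nemirovski and Spokoiny (1999).

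**LEMMA 5.1:** Let $d$ be odd, $A=d^{1/2}/4$ and $\omega=4d^{1/2}$. There is a random pair $(\xi,a)$ with $\xi\in\{-1,0,1\}$, $E\xi=0$, $|a|\le A$ and $E|a|\le1/\omega$, such that

$$\Big|E[\xi\beta(a)]-\frac{\beta'(0)}{4\omega}\Big|\le2^{-d}K^{1/2}$$

whenever $\beta(a)=\sum_{i\ge0}c_ia^i/(i!)^{1/2}$ with $\sum c_i^2\le K$.

**PROOF:** Let $T_d$ be the Chebyshev polynomial and put $D(a)=T_d(a/A)/\{T_d'(0)a/A\}$. This is an even polynomial with $D(0)=1$. Since $|T_d(z)|\le\min(1,d|z|)$ on $[-1,1]$ and $\omega=d/A$, we have $|D(a)|\le2/(1+\omega|a|)$ on $[-A,A]$. For a polynomial $g$ of degree at most $d$, Bernstein's inequality gives

$$|g'(0)|=|(gD)'(0)|\le\frac{2d}A\max_{|a|\le A}|gD|\le4\omega\max_{|a|\le A}\frac{|g(a)|}{1+\omega|a|}.$$

By the Hahn–Banach and Riesz theorems there is a signed measure $\zeta$ on $[-A,A]$ with $\int(1+\omega|a|)\,d|\zeta|\le1$ and $\int g\,d\zeta=g'(0)/(4\omega)$ for all such $g$. Draw $a$ from $|\zeta|$, let $\xi$ be the sign of $\zeta$ at $a$, and put the remaining probability on $(\xi,a)=(0,0)$. Taking $g=1$ shows that $E\xi=0$.

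Finally, on $[-A,A]$ the terms of $\beta$ of degree above $d$ sum to at most

$$K^{1/2}\Big(\sum_{i>d}A^{2i}/i!\Big)^{1/2}\le2^{-d}K^{1/2}$$

in absolute value, because $A^{2i}/i!\le(eA^2/i)^i\le4^{-i}$ for $i>d$. □

**PROOF OF THEOREM 5.1:** *The design.* Put $n=2p$. By the theorem of Kashin (1977), there is an $n\times p$ matrix $U$ with orthonormal columns such that $|Ut|_1\ge cn^{1/2}|t|$ for all $t$. By duality, every $\lambda$ can be written as $U^Tz$ with $\max_j|z_j|\le Cn^{-1/2}|\lambda|$. After a small perturbation the rows $u_1,\dots,u_n$ are distinct and nonzero. They satisfy $|u_j|\le1$.

Put $\alpha=\min(1,r^2)$ and $r_1=r\alpha^{-1/2}=\max(1,r)$. Let $F$ give mass $\alpha/n$ to each point $x^{(j)}=\sigma^{-1}(n/\alpha)^{1/2}u_j$, and the remaining mass to the origin. With $s(y)=(y-\Gamma'(0))/\sigma$, the functions

$$e_j=(n/\alpha)^{1/2}s(y)1\{x=x^{(j)}\}$$

are orthonormal, and $\ell=\sum u_je_j$.

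Fix a bounded centered $s_0(y)$ with $E[s_0s]=1$. The score equal to $(n/\alpha)^{1/2}z_js_0(y)$ at $x^{(j)}$, and to zero at the origin, has covariance $U^Tz=\lambda$ with $\ell$. By Theorem 2.1,

$$R^*(\lambda)\le Cr_1^2|\lambda|^2. \tag{5.1}$$

*Proof of i).* Let $\chi$ be the influence function. By Le Cam's third lemma, a contiguous sequence with tangent $g$ shifts the limit law by $E[\chi g]$. If the risks for $u_1,\dots,u_n$ are all finite, it follows that $E[\chi\ell^T]=I$. Taking the trace shows that $E[u_j^T\chi\,e_j]\ge p/n=\frac12$ for some $j$.

Since $E|s|\le1$, there is a set of responses of positive probability on which $u_j^T\chi(y,x^{(j)})$ differs from its conditional mean by at least $\frac14(n/\alpha)^{1/2}$, with constant sign. Put all the contamination at $x^{(j)}$, and let $H$ be the model law conditioned on this set. The tangent is bounded, and the bias is at least $r_1n^{1/2}/4$. Comparison with (5.1) proves i).

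*Reduction to a normal experiment.* Risk ratios are at least one. For ii) and iii) we may therefore assume that $p$ is large and $r\le p^{1/2}$.

As $s$ has exponential tails, truncating and recentering it gives $\bar s$ with

$$E\bar s=0,\qquad E\bar s^2\le1,\qquad E(s-\bar s)^2\le p^{-2},\qquad|\bar s|\le C_1\kappa.$$

Define $\bar e_j$ like $e_j$, with $\bar s$ in place of $s$. For $\theta=t/\sqrt N$ and $\nu\in\mathbb R^n$, multiply the conditional density at $x^{(j)}$ by

$$1+\nu_j\Big(\frac n{\alpha N}\Big)^{1/2}\{\bar s(y)-E_\theta[\bar s|x^{(j)}]\}.$$

For large $N$ the resulting distribution belongs to $U_N(\theta)$, provided that

$$|\nu|_1\le L:=r_1n^{1/2}/(2C_1\kappa).$$

This family is locally asymptotically normal with tangent $t^T\ell+\sum\nu_j\bar e_j$. In the limit experiment one observes the process $G$ shifted by this tangent.

Take $d$ to be the least odd integer with $2^d\ge p$, and let $A,\omega$ be as in Lemma 5.1. Fix an integer $k$ with $1\le k\le L\omega/4$. Let $\Lambda_k$ be the set of sums of at most $k$ vectors $\pm u_j$, repetitions allowed. It has at most $(2n+1)^k$ elements. We claim that

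$$R(\hat\theta,\lambda)\le K|\lambda|^2\ \text{ for all }\lambda\in\Lambda_k\quad\Longrightarrow\quad K\ge\frac k{100\,\omega^2}. \tag{5.2}$$

Under the hypothesis of (5.2), $\sqrt N\hat\theta_N$ is tight. By Le Cam's third lemma it converges in law, along a subsequence, under every $(t,\nu)$. The asymptotic representation theorem (van der Vaart, 1998, Theorems 9.3 and 9.4) says that the limit laws are those of a randomized statistic $S$ in the limit experiment. Consequently

$$E_{t,\nu}\{\lambda^T(S-t)\}^2\le K|\lambda|^2\qquad(t\in\mathbb R^p,\ |\nu|_1\le L,\ \lambda\in\Lambda_k). \tag{5.3}$$

Put $B(t,\nu)=E_{t,\nu}S-t$ if $|\nu|_1\le L$, and $B(t,\nu)=0$ otherwise. This function is bounded, because the $u_j$ span $\mathbb R^p$.

*The response to one disturbance.* For large $p$ we have $A\le L/2$. Fix $t$ and $\nu$ with $|\nu|_1\le L/2$, and let $G$ denote the noise under $(t,\nu)$. Let $\delta_j$ be the $j$th coordinate vector of $\mathbb R^n$. For $|a|\le A$,

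$$\beta_j(a):=u_j^TB(t,\nu+a\delta_j)=E_{t,\nu}\Big[u_j^T(S-t)\exp\{aG(\bar e_j)-\tfrac12a^2E\bar e_j^2\}\Big].$$

Expand the exponential in Hermite polynomials. Bessel's inequality, (5.3) and $E\bar e_j^2\le1$ show that $\beta_j$ has the form required in Lemma 5.1. Moreover,

$$\beta_j'(0)=E_{t,\nu}[u_j^T(S-t)G(\bar e_j)]\ge E_{t,\nu}[u_j^T(S-t)G(e_j)]-K^{1/2}/p.$$

The expectations on the right sum over $j$ to

$$E_{t,\nu}[(S-t)^TG(\ell)]=\operatorname{div}_tE_{t,\nu}S=p+\operatorname{div}_tB(t,\nu).$$

Lemma 5.1 now gives

$$\frac1n\sum_jE[\xi\beta_j(a)]\ge\frac{p+\operatorname{div}_tB(t,\nu)}{4\omega n}-\frac{2K^{1/2}}p. \tag{5.4}$$

*Adding the disturbances.* Let $(\xi_l,a_l)$, $l=1,\dots,k$, be independent copies of $(\xi,a)$. Independently, let $j_1,\dots,j_k$ be independent and uniform on $\{1,\dots,n\}$, and let $t$ be normal with mean zero and covariance $vI$. Put

$$\nu=\sum_la_l\delta_{j_l},\qquad\lambda=\sum_l\xi_lu_{j_l}\in\Lambda_k.$$

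Since $E\xi=0$, we have $E|\lambda|^2\le k$. By exchangeability and (5.3),

$$k\,E[\xi_ku_{j_k}^TB(t,\nu)]=E[\lambda^TB(t,\nu)]\le(Kk)^{1/2}. \tag{5.5}$$

The sum $\sum_{l<k}|a_l|$ has mean at most $L/4$ and variance at most $LA/4$. It therefore exceeds $L/2$ with probability at most $4A/L$. On that event we bound $\xi_ku_{j_k}^TB$ below by $-K^{1/2}$. Off that event we apply (5.4), conditionally on $t$ and the first $k-1$ disturbances.

Integration by parts in $t$ turns the mean of $\operatorname{div}_tB$ into that of $t^TB/v$. This tends to zero as $v\to\infty$, uniformly in $\nu$. Since $p/n=\frac12$, (5.5) yields

$$\Big(\frac Kk\Big)^{1/2}\ge\frac{1-4A/L}{8\omega}-K^{1/2}\Big(\frac2p+\frac{4A}L\Big).$$

If $K>k/\omega^2$, the claim (5.2) holds already. Otherwise $K\le L$. We have $cp^{1/2}/\log p\le L\le Cp$, while $A$ and $\omega$ are of order $(\log p)^{1/2}$. The last term is then $O(p^{-1/4}\log p)=o(1/\omega)$, and (5.2) follows for large $p$.

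*Proof of ii) and iii).* By (5.1) and (5.2), every estimator has risk ratio at least $ck/(r_1^2\log p)$ somewhere on $\Lambda_k$. Taking $k=\lfloor L\omega/4\rfloor$ gives ii). For iii), take the smaller of this value and $\lfloor\log m/\log(2n+1)\rfloor$. If the latter is zero, iii) is trivial. □

**Example 5.1: Fitted values.** Take logistic regression with $r=1$ and the design above, which then has $2p$ points. Every asymptotically linear estimator loses a factor of order $p$ on one of the fitted logits. By Theorem 4.1 ii), a single nonlinear estimator is within a factor $C\log p$ of the minimax risk for each of them. If all contrasts are required, the best factor lies between $c(p/\log p)^{1/2}$ and $C(p\log p)^{1/2}$.

## 6. CONCLUSIONS

Under shrinking gross errors, a uniformly best robust regression estimator need not exist even approximately, and this is not peculiar to M-estimators. For fixed $r$, the worst-case price of reporting one parameter vector is $p^{1/2}$ in mean squared error, up to logarithms. Asymptotic linearity raises it to $p$. As $r$ grows, the price for general estimators falls like $1/r$ until it is bounded, while that for asymptotically linear estimators stays of order $p$.

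Three limitations remain. The bounds (1.4) and (1.5) differ by a factor of at most order $\log p$, and we do not know the correct logarithm. The results are limits as $N\to\infty$, with $r$ known. Finally, the estimator for all contrasts uses up to $5^p$ scores, and a practical version remains to be found.
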